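# Safe Opponent Exploitation with Finite Memory

Claude

*Autonomous unpublished manuscript*

The safe exploitation algorithms of Ganzfried and Sandholm keep an unbounded account of the gifts received from the opponent. We ask how much a safe player can win with only $n$ memory states. Our player is a time-invariant randomized automaton in a repeated two-player zero-sum game. It must be safe against all opponents at all horizons, and is scored by its long-run profit against a given stationary opponent who gives gifts.

For strategic-form games in which the opponent may see the automaton's state, we find the optimum exactly for every $n$. The optimal automaton rounds the account at random and plays loss-averse best responses. Either two states earn the full best-response profit, or the shortfall is $\Theta(\rho^{-n})$, where $\rho$ is the largest ratio of gains to losses among best responses. In the latter case, if the state is private, the optimal shortfall is $\Theta(\rho^{-n}/n)$. Secrecy is thus worth a factor of order exactly $n$.

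The private-state rate, with $\rho$ given by a linear program, also holds in extensive-form games with observed payoffs and a detectable gift, against completely mixed opponents to whom no equilibrium strategy is a best response.

**Key words:** game theory, opponent exploitation, finite automata, bounded memory

## 1. INTRODUCTION

A strategy in a repeated zero-sum game is *safe* if it earns at least the value of the game per round, in expectation, against every opponent. Ganzfried and Sandholm [2015] showed that a safe player can leave the stage-game equilibrium once the opponent has made a mistake, which they call a *gift*. Their algorithm Risk What You've Won in Expectation (RWYWE) records the expected profit so far in an account $k^t$, and keeps its exploitability below the balance. Their characterization of safe strategies uses the same account.

The account can take unboundedly many values, and it is not clear how much of it can be dropped. A player who forgets gains stays safe but keeps returning to equilibrium. A player who forgets losses can be exploited forever. This suggests the following question.

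> **How much can a safe player win with $n$ states of memory, and what should those states be used for?**

We first consider strategic-form games and automata that remain safe even if their state is visible. Fix a stationary opponent who gives gifts. Let $W(x)$ and $L(x)$ be the expected gains and the expected losses of a mixed action $x$ against him, measured from the value of the game. We prove that the optimal long-run profit $g_n$ satisfies

$$g_{n+1}=\max_x\ \frac{g_n\,W(x)}{g_n+L(x)},$$

where $g_1$ is the profit of the best equilibrium strategy. If every best response has $L(x)>0$, the shortfall from the best-response profit is of order $\rho^{-n}$, where $\rho$ is the largest value of $W(x)/L(x)$ among best responses.

The original definition of safety lets the player keep its state private. Under the same condition, we show that the optimal shortfall is then of order $\rho^{-n}/n$. The lower bound uses only stationary adversaries. The matching automaton withstands adaptive ones, although it admits no safe assignment of account balances to its states. We extend this rate to extensive-form games, under the assumptions in the abstract.

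Work on safe exploitation has studied limits on risk and information [McCracken and Bowling 2004; Müller et al. 2025; Li and Huang 2026; Guo 2026]. To our knowledge it has not determined what limited memory allows. Bruyère et al. [2014] construct finite-memory strategies that combine a worst-case mean-payoff guarantee with good expected performance. They do not find the optimum for a given number of states.

The closest techniques come from statistics. Hellman and Cover [1970] found the optimal $n$-state test between two distributions. Managoli and Prabhakaran obtain bounds, matching in the exponent, for tests against an adversary who sees the state. Ladder-shaped automata and the comparison in Lemma 6.1 come from this literature, and our proof of that lemma uses a theorem of Leighton and Rivest [1983]. The gain–loss ratio and its dual description are due to Bernardo and Ledoit [2000]. What we add is the exact optimum under the safety constraint and the exact order of the advantage of secrecy.

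Sections 2 and 3 set out the model, and Section 4 gives examples. Sections 5 and 6 treat visible and private states. Section 7 covers extensive-form games, and Section 8 gives an automaton that needs no opponent model.

## 2. SCOPE OF THE MODEL

### 2.1. Only memory between rounds is counted

The automaton has no clock. Randomization is free, and transition probabilities may be arbitrary real numbers. In an extensive-form game the player has perfect recall within a round.

### 2.2. Safety holds at every horizon, but profit is measured in the long run

The safety guarantee is exact from the first round. Profit is a limiting average. The automaton of Section 6 uses very small transition probabilities, and may approach its average slowly.

### 2.3. The opponent model affects profit only

Except in Section 8, the automaton is designed for one stationary opponent. It must stay safe if that model is wrong.

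## 3. BACKGROUND

### 3.1. The stage game

We choose a row $a$ and the opponent chooses a column $j$, both from finite sets. Our payoff is $G(a,j)$, extended bilinearly. We normalize so that the value is $0$ and $|G|\le1$. Let $\mathrm{SAFE}(\epsilon)$ be the set of mixed rows $x$ with $G(x,j)\ge-\epsilon$ for all $j$. Until Section 7, both actions are observed after each round.

Fix an opponent who draws his column independently from $y$ in every round. Put

$$b=\max_x G(x,y),\qquad g_1=\max_{x\in\mathrm{SAFE}(0)}G(x,y).$$

The strategy $y$ is a gift, in the sense of Ganzfried and Sandholm, exactly when $g_1>0$. We assume this throughout. With $c^\pm=\max(\pm c,0)$, define

$$W(x)=\sum_j y_j\,G(x,j)^+,\qquad L(x)=\sum_j y_j\,G(x,j)^-,$$

so that $G(x,y)=W(x)-L(x)$. Let $L_*$ be the minimum of $L$ over mixed best responses to $y$. If $L_*>0$, then $g_1<b$, and we set

$$\rho=1+\frac b{L_*}=\max\Big\{\frac{W(x)}{L(x)}:\ x\text{ is a best response to }y\Big\}.$$

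Asymptotic notation refers to $n\to\infty$, with the game and $y$ fixed.

### 3.2. Automata

An *automaton* has finitely many states, one of them initial. In state $s$ it draws a row from a mixed action $x_s$. It then draws its next state from a distribution that depends only on $s$ and the two actions just played. Its *profit* is its limiting expected average payoff against $y$. Its *shortfall* is $b$ minus its profit.

*Definition 3.1.* An automaton is *safe* if its expected total payoff is nonnegative for every number of rounds and every opponent who observes the past actions. It is *openly safe* if this holds even when the opponent also observes its current and past states.

Let $g_n$ be the supremum of the profit over openly safe automata with at most $n$ states. Let $\hat g_n$ be the supremum over safe ones. Then $g_n\le\hat g_n\le b$, and the two meanings of $g_1$ agree.

## 4. SAFETY WITH TWO STATES

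We use the game RPST of Ganzfried and Sandholm, without rescaling its payoffs. Its value is $0$, and our equilibrium strategy is uniform.

| | R | P | S | T |
|---|---|---|---|---|
| R | 0 | −1 | 1 | 4 |
| P | 1 | 0 | −1 | 3 |
| S | −1 | 1 | 0 | 3 |

### 4.1. An opponent for whom two states suffice

Consider the automaton that plays uniformly until it sees T, plays P until it sees S, and then starts again. It is openly safe, since each loss of $1$ follows a gift of $10/3$. Against $y=(0.99,0,0,0.01)$ it eventually plays the best response P forever.

### 4.2. An opponent for whom no finite number suffices

Against $y=(0.65,0.04,0.30,0.01)$, the best response is still P, and $b=0.38$. The same automaton now earns only about $0.045$. We will see that the best openly safe two-state automaton earns $0.225$, and that no finite safe automaton earns $0.38$.

## 5. THE OPTIMAL OPENLY SAFE AUTOMATON

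We discard states that no opponent can reach. The first lemma is the counterpart, for automata, of expected-profit safety.

### 5.1. Accounts attached to states

**LEMMA 5.1.** *An automaton is openly safe if and only if there is a function $k\ge0$ on its states that vanishes at the initial state and satisfies*

$$E[k(s')\mid s,j]\le k(s)+G(x_s,j)\quad\text{for all }s,j, \tag{1}$$

*where $s'$ is the next state.*

PROOF. Summing (1) over the rounds shows that the expected total payoff is at least the expected final value of $k$, which is nonnegative.

Conversely, let $k_T(s)$ be the largest expected loss that an opponent who sees the states can inflict in $T$ rounds from $s$. Then $k_0=0$ and

$$k_{T+1}(s)=\max_j\big\{E[k_T(s')\mid s,j]-G(x_s,j)\big\}.$$

The value of the game is $0$, so $k_1\ge k_0$. By induction, $k_T$ is nondecreasing in $T$. Its limit $k$, with values in $[0,\infty]$, satisfies (1). Open safety makes $k$ zero at the initial state, and (1) then makes it finite at every reachable state. □

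Number the states so that $0=k(1)\le\dots\le k(n)$, with state $1$ initial. By (1), $x_1\in\mathrm{SAFE}(0)$. Let $\pi_i$ be the limiting expected frequency of state $i$ against $y$, and put

$$M_i=\sum_{l\le i}\pi_l,\qquad R_i=\sum_{l\le i}\pi_l\,G(x_l,y).$$

The next lemma says that the losses in each state must be covered by the net profit of the states below it.

**LEMMA 5.2.** *In an openly safe automaton, $\pi_iL(x_i)\le R_{i-1}$ for all $i\ge2$.*

PROOF. Let $h(s)=\min\{k(s),k(i)\}$. Consider the expected one-round change in $h$ against $y$, starting from state $l$.

- If $l<i$, the change in $h$ is at most the change in $k$. By (1), its expectation is at most $G(x_l,y)$.
- If $l>i$, then $h$ is at its maximum and cannot increase.
- If $l=i$, the change is $\min\{k(s')-k(i),0\}$. By Jensen's inequality and (1), its expectation given $j$ is at most $-G(x_i,j)^-$. Its overall expectation is at most $-L(x_i)$.

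The distribution $\pi$ is stationary, so the $\pi$-average of these changes is zero. Hence $0\le R_{i-1}-\pi_iL(x_i)$. □

### 5.2. Rounded RWYWE

Algorithm 1 makes the account update of RWYWE, rounds the result to an integer without bias, and caps it. State $i$ represents a balance of $i-1$.

**Algorithm 1** Rounded RWYWE with $n$ states

> $x_1\leftarrow$ a best equilibrium strategy against $y$; $\ \gamma_1\leftarrow g_1$
>
> **for** $i=2$ to $n$: let $\gamma_i$ be the maximum of $\gamma_{i-1}W(x)/(\gamma_{i-1}+L(x))$, and let $x_i$ attain it
>
> $i\leftarrow1$
>
> **in each round:**
> 1. Play $x_i$, observe $j$, and set $c\leftarrow G(x_i,j)$.
> 2. If $c>0$ and $i<n$, increase $i$ by one with probability $c$.
> 3. If $c<0$, decrease $i$ by one with probability $|c|$.

**PROPOSITION 5.3.** *Suppose that $y$ is a gift in a strategic-form game. Algorithm 1 has the largest profit among openly safe automata with at most $n$ states, and that profit is $\gamma_n$. In particular,*

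$$g_{n+1}=\max_x\frac{g_nW(x)}{g_n+L(x)}. \tag{2}$$

PROOF. The fraction $\gamma W(x)/(\gamma+L(x))$ is a convex combination of $\gamma$ and $G(x,y)$, with weights proportional to $L(x)$ and $\gamma$. It follows that $0<\gamma_1\le\gamma_2\le\dots\le b$. With $\lambda_i=\gamma_i/\gamma_{i-1}\ge1$, the definition of $\gamma_i$ says that

$$G(x,y)-(\lambda_i-1)L(x)\le\gamma_i\quad\text{for all }x, \tag{3}$$

with equality exactly at the maximizers.

Take any openly safe automaton. We show by induction that $R_i\le\gamma_iM_i$. This holds for $i=1$, since the first state plays an equilibrium strategy. For $i\ge2$, inequality (3) and Lemma 5.2 give

$$R_i\le R_{i-1}+\pi_i\gamma_i+(\lambda_i-1)\pi_iL(x_i)\le\lambda_iR_{i-1}+\pi_i\gamma_i\le\gamma_iM_i.$$

Taking $i$ to be the last state bounds the profit by $\gamma_n$.

Now consider Algorithm 1. It never moves down from state $1$, and $k(i)=i-1$ satisfies (1). So it is openly safe. Against $y$, it moves up from $i<n$ with probability $W(x_i)>0$, and down from $i$ with probability $L(x_i)$.

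Let $i_0$ be the largest index with $L(x_{i_0})=0$. The recurrent class is $\{i_0,\dots,n\}$, and on it

$$\pi_iW(x_i)=\pi_{i+1}L(x_{i+1}).$$

The sum defining $R_i$ therefore telescopes to $R_i=\pi_iW(x_i)$.

We have $\gamma_{i_0}=W(x_{i_0})$, so $R_i=\gamma_iM_i$ holds at $i=i_0$. If it holds at $i$, then $\gamma_iM_i=\pi_{i+1}L(x_{i+1})$, and

$$\frac{R_{i+1}}{M_{i+1}}=\frac{W(x_{i+1})}{L(x_{i+1})/\gamma_i+1}=\gamma_{i+1}.$$

Thus the profit is $\gamma_n$. □

The action $x_i$ does not depend on $n$, so an optimal automaton is obtained from the previous one by adding a state on top. By (3), state $i$ maximizes $W-\lambda_iL$. It best responds with losses weighted $\lambda_i$ times as heavily as gains.

The coefficient $\lambda_i=\max_xW(x)/(g_{i-1}+L(x))$ is nonincreasing and tends to $1$. Loss aversion that fades after earlier gains resembles the house-money effect of Thaler and Johnson [1990]. Here it results from optimizing under a memory limit.

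### 5.3. The rate of convergence

**PROPOSITION 5.4.** *If $L_*=0$, then $g_2=b$. If $L_*>0$, there is a constant $C>0$ such that, for all sufficiently large $n$,*

$$b-g_n=\frac b{1+C\rho^n}.$$

PROOF. The first claim is immediate from (2). Suppose $L_*>0$. The convex-combination form of (2) shows by induction that $g_n<b$.

The simplex splits into finitely many polytopes on which $L$ is linear. Comparing their vertices shows that, for all small $t\ge0$, a best response with $L=L_*$ maximizes $G(x,y)-tL(x)$. Since $\lambda_n\to1$, it attains equality in (3) for large $n$. Then $g_{n+1}=g_n(b+L_*)/(g_n+L_*)$, which rearranges to

$$\frac{g_{n+1}}{b-g_{n+1}}=\rho\,\frac{g_n}{b-g_n}.\qquad\square$$

For the opponent of Section 4.2, it suffices in (2) to check the pure actions, their pairwise midpoints and the uniform action. The results are below, and $\rho=34/15$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 8 |
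|---|---|---|---|---|---|---|
| $x_n$ | uniform | ½R + ½P | ½R + ½P | P | P | P |
| $g_n$ | 0.033 | 0.225 | 0.331 | 0.357 | 0.369 | 0.379 |

## 6. SAFE AUTOMATA WITH A PRIVATE STATE

An opponent who sees the state can punish us where we can afford it and relent where we are about to stop exploiting. An opponent who cannot see it must treat all the exploiting states alike. This section measures the difference. We assume $L_*>0$.

### 6.1. A limit on what secrecy can achieve

**LEMMA 6.1.** *Let two Markov chains on at most $n$ states have the same initial state and satisfy $\alpha P(s,s')\le P'(s,s')\le\beta P(s,s')$ for $s\ne s'$, where $0<\alpha\le\beta$. Their limiting expected frequencies satisfy $\pi'_s\le(\beta/\alpha)^{n-1}\pi_s$.*

PROOF. We use the Markov chain tree theorem [Leighton and Rivest 1983]. Consider the acyclic sets of positive-probability transitions that contain at most one transition out of each state and have the largest possible size. Weight each set by the product of its probabilities. The theorem says that $\pi_s$ is the fraction of the total weight carried by the sets in which the path from the initial state ends at $s$.

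The two chains have the same such sets, all of one size $q\le n-1$. Each weight changes by a factor in $[\alpha^q,\beta^q]$. □

Let $\Delta$ be the smallest positive value of $b-G(a,y)$ over rows $a$.

**PROPOSITION 6.2.** *Let $n\ge2$. An $n$-state automaton with nonnegative long-run average payoff against every stationary opponent has shortfall at least $b\Delta\rho^{-n}/(6n)$.*

PROOF. For every mixed best response $x$,

$$\min_{m_j\in[1,\rho]}\ \sum_jy_jm_jG(x,j)=W(x)-\rho L(x)\le0.$$

By the minimax theorem, a single vector $m$ makes this sum nonpositive for all best responses. Let $z$ be the distribution proportional to $y_j(m_j-1/n)$. The normalizing constant is at most $\rho$, so every best response $a$ to $y$ has

$$G(a,z)\le-\frac b{n\rho}.$$

Let $f_y$ and $f_z$ be the frequencies, against $y$ and $z$, of the rows that are not best responses to $y$. The average payoff against $z$ is nonnegative, so

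$$0\le f_z-(1-f_z)\frac b{n\rho},\qquad\text{and hence}\qquad f_z\ge\frac b{2n\rho}.$$

Lemma 6.1 applies to the two induced chains with $\beta/\alpha\le\rho/(1-1/n)$. Since $(1-1/n)^{-(n-1)}<3$, it gives $f_z\le3\rho^{n-1}f_y$. The shortfall is at least $\Delta f_y$. □

### 6.2. A hidden stopping rule

To match this bound we use a device that we call a *fuse*. It has levels $0,\dots,N$ and parameters $\zeta,\eta\in(0,1)$. It starts at level $0$ and reads inputs $c_t\in[-1,1]$.

- On a positive input $c$, it resets to level $0$ with probability $\zeta c$.
- On a negative input $c$, it advances one level with probability $\eta|c|$.

An advance from level $N$ burns it out. Let $\tau$ be the round in which this happens.

Resets will be far more likely than advances. If gains are $\theta<1$ times losses, the lifetime is roughly proportional to $\theta^N$. The total loss is then proportional to $(1-\theta)\theta^N\le1/N$. The next lemma shows that no arrangement of the inputs in time improves on this by more than a constant factor.

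**LEMMA 6.3.** *For every $N\ge1$ there are $\zeta$ and $\eta$ such that $K=5\zeta^N/(N\eta^{N+1})$ is at least $1$ and the following hold.*

*(a) For every fixed input sequence and every $T$, $\ E\sum_{t\le\min(T,\tau)}c_t\ge-K$.*

*(b) For i.i.d. inputs with $E[c^+]=W$ and $E[c^-]=L>0$,*

$$E[\tau]\ge\frac{KN}{5L}\Big(\frac WL\Big)^N.$$

PROOF. For (b), each stay at level $0$ has mean length $1/(\eta L)$. The fuse then burns out before its next reset with probability $(\eta L/(\eta L+\zeta W))^N$. So $E[\tau]\ge(\eta L)^{-1}(\zeta W/(\eta L))^N$, as claimed.

For (a), set $H=\zeta^{-2}$ and $B=NH/\zeta$. Cut the rounds $1,\dots,T$ into consecutive blocks, closing a block as soon as its total loss $\sum c_t^-$ reaches $B$. Consider a closed block with total loss $D\in[B,B+1)$ and total gain $U<D$. Put $\theta=\max\{U/D,1/2\}$.

Let $p$ be the probability of burning out in this block, starting from any given level. We will choose the parameters so that

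$$D-U\le\tfrac45Kp. \tag{4}$$

Toss all the advance and reset coins of the block beforehand. For losing rounds $t_0<\dots<t_N$, consider the event that exactly these advance coins succeed and that no reset coin succeeds between $t_0$ and $t_N$. These events are disjoint, and each forces a burn-out.

Write $\zeta'=\zeta/(1-\zeta)$, so that $1-\zeta c\ge e^{-\zeta'c}$ for $c\in[0,1]$. Then $p\ge(1-\eta D)\eta^{N+1}Z$, where

$$Z=\sum_{t_0<\dots<t_N}\ \prod_{i=0}^N c_{t_i}^-\ \exp\Big(-\zeta'\sum_{t_0<t<t_N}c_t^+\Big).$$

Represent the losing rounds, in order, by consecutive half-open intervals of lengths $c_t^-$ that cover $[0,D)$. Let $V(s)$ be the total gain in the block before the round containing $s$. Points at distance at least $1$ belong to different rounds. Hence

$$Z\ge\int_{[1,H]^N}\int_0^{D-\ell}e^{-\zeta'(V(s+\ell)-V(s))}\,ds\,dh,\qquad \ell=h_1+\dots+h_N.$$

Here $\ell\le NH\le\zeta D$. Since $0\le V\le U$,

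$$\int_0^{D-\ell}\big(V(s+\ell)-V(s)\big)\,ds=\int_{D-\ell}^DV-\int_0^\ell V\le\ell U.$$

By Jensen's inequality, the inner integral in the bound on $Z$ is at least

$$(D-\ell)\exp\Big(-\frac{\zeta'\ell U}{D-\ell}\Big)\ge(1-\zeta)De^{-\kappa\ell},\qquad\text{where }\kappa=\frac{\zeta\theta}{(1-\zeta)^2}.$$

Therefore $Z\ge(1-\zeta)DI^N$, with $I=(e^{-\kappa}-e^{-\kappa H})/\kappa$.

As $\zeta\to0$, we have $\zeta\theta I\to1$ uniformly in $\theta\in[1/2,1]$. Fix $\zeta$ so small that $Z\ge\frac12D(\zeta\theta)^{-N}$ for every such block. Then fix $\eta$ so small that $\eta(B+1)\le1/2$ and $B+1\le K/5$. This gives

$$p\ge\tfrac14\eta^{N+1}D(\zeta\theta)^{-N}.$$

We also have $(D-U)\theta^N\le D/N$, because $(1-\theta)\theta^N\le1/N$ and $2^{-N}\le1/N$. Together these prove (4), which is trivial for blocks with $U\ge D$.

The net loss up to $\min(T,\tau)$ is at most the sum of $(D-U)^+$ over the closed blocks that the fuse enters, plus $B+1$ for the last block. The fuse burns out at most once. By (4), the expected net loss is therefore at most $\frac45K+B+1\le K$. □

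### 6.3. The optimal rate

**Algorithm 2** Exploitation with a hidden fuse ($n\ge3$ states)

> $x_1\leftarrow$ a best equilibrium strategy; $\ x\leftarrow$ a best response with $L(x)=L_*$
>
> Take the fuse of Lemma 6.3 with $N=n-2$, and start *at rest*.
>
> **in each round:**
> 1. If at rest, play $x_1$ and observe $j$. With probability $G(x_1,j)/K$, light the fuse at level $0$.
> 2. Otherwise, play $x$, observe $j$, and give the fuse the input $G(x,j)$. If it burns out, return to rest.

**PROPOSITION 6.4.** *Suppose that $y$ is a gift in a strategic-form game and that $L_*>0$. Then Algorithm 2 is safe, and*

$$b-\hat g_n=\Theta\big(\rho^{-n}/n\big).$$

PROOF. Fix an opponent and a horizon. In computing the expected total payoff, we may replace each round's payoff by $G(x_s,j)$. The expected payoff at rest is then exactly $K$ times the expected number of lightings.

Condition on the history up to a lighting. Fix all later randomness except the fuse's coins, including the opponent's randomness and our draws from $x$. Every level plays the same $x$. So, until it burns out, the fuse reads a fixed sequence: the one that would occur if it never burned out. By Lemma 6.3(a), the expected payoff of this phase up to the horizon is at least $-K$. Adding over lightings proves safety.

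Against $y$, a rest has mean length $K/g_1$. A lit phase has mean length at least $KN\rho^N/(5L_*)$, by Lemma 6.3(b). Shortfall accrues only at rest, so it is at most

$$\frac{5(b-g_1)L_*}{g_1}\cdot\frac{\rho^{-(n-2)}}{n-2}.$$

Proposition 6.2 gives the matching lower bound. □

A shortfall of $\epsilon$ thus requires $\log_\rho(1/\epsilon)+O(1)$ visible states. Keeping the state private saves $\log_\rho\log(1/\epsilon)+O(1)$ of them. Requiring safety only against stationary opponents saves at most a constant number more.

## 7. EXTENSIVE-FORM GAMES

Rows and columns are now pure strategies of a finite extensive-form game, and $G$ is the expected payoff. We do not see the column. We receive an *observation* $o$, which records our row $a(o)$, our realized payoff, and whatever else the rules reveal. Transitions may depend only on the state and $o$. The opponent may see all past observations.

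Let $p(o\mid j)$ be the probability of $o$ when row $a(o)$ meets column $j$. Extend it linearly to nonnegative vectors of column weights. We assume that $y$ is completely mixed, and discard impossible observations.

*Definition 7.1.* The game has a *detectable gift* if there are $x_1\in\mathrm{SAFE}(0)$ and an observation $o_1$, possible under $x_1$, such that $G(x_1,j)>0$ whenever $p(o_1\mid j)>0$.

In Kuhn poker, for example, seeing the second player call a bet with a jack is such an observation.

Suppose that no best response to $y$ lies in $\mathrm{SAFE}(0)$. By the minimax theorem, some distribution $z'$ has $G(a,z')<0$ for every best response $a$. Define $\rho$ as the value of the linear program

$$\begin{aligned}\text{minimize }\ &t\\ \text{subject to }\ &p(o\mid y)\le p(o\mid z)\le t\,p(o\mid y)&&\text{for all }o,\\ &G(a,z)\le0&&\text{for all pure best responses }a,\\ &z\ge0.\end{aligned} \tag{5}$$

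The program is feasible, since we can add a large multiple of $z'$ to $y$. Its value exceeds $1$, since equal observation laws would give $G(a,z)=b>0$. When columns are observed, it agrees with the earlier definition of $\rho$.

**PROPOSITION 7.2.** *Suppose that payoffs are observed, the game has a detectable gift, $y$ is completely mixed, and no best response to $y$ is an equilibrium strategy. Then $b-\hat g_n=\Theta(\rho^{-n}/n)$, with $\rho$ given by (5).*

PROOF. For the lower bound, let $z$ solve (5), and normalize $z+z'/n$ to a distribution. Every best response to $y$ loses $\Omega(1/n)$ against it. Its observation probabilities, divided by those under $y$, lie within a factor $\rho+O(1/n)$ of one another. Transition probabilities are nonnegative combinations of observation probabilities, so Lemma 6.1 applies. The proof of Proposition 6.2 now gives a shortfall of $\Omega(\rho^{-n}/n)$.

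For the upper bound, take an optimal dual solution of (5). It consists of weights $\xi\ge0$ on best responses and $\alpha,\beta\ge0$ on observations, with

$$\sum_op(o\mid j)(\alpha_o-\beta_o)\le G(\xi,j)\quad\text{for all }j,$$

$$\sum_op(o\mid y)\alpha_o=\rho,\qquad\sum_op(o\mid y)\beta_o=1.$$

Since $G(\xi,y)\ge\rho-1>0$, we have $\xi\ne0$. Divide $\xi$ and $\alpha-\beta$ by the total weight of $\xi$. This gives a mixed best response $x$ and a function $f$ with

$$\sum_op(o\mid j)f(o)\le G(x,j)\quad\text{for all }j.$$

Put $W=\sum_op(o\mid y)f(o)^+$ and $L=\sum_op(o\mid y)f(o)^-$. Cancelling the overlap of $\alpha$ and $\beta$ lowers both sums equally, so $W\ge\rho L$. Also $L>0$, since otherwise $x\in\mathrm{SAFE}(0)$.

Let $\epsilon=\rho^{-n}/n$. Let $x'$ play $x$ with probability $1-\epsilon$, and a uniformly random row otherwise. Define

$$c(o)=\frac{(1-\epsilon)f(o)}{x'(a(o))}-\epsilon.$$

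Against each column $j$, the mean of $c$ under $x'$ is at most $(1-\epsilon)G(x,j)-\epsilon\le G(x',j)$. Against $y$, the means of $c^+$ and $c^-$ are $W+O(\epsilon)$ and $L+O(\epsilon)$.

Choose $Q\ge\max\{1,\max_o|c(o)|\}$. Take $x_1$ and $o_1$ from Definition 7.1, and let $\delta>0$ be the minimum of $G(x_1,j)$ over columns that can produce $o_1$. Modify Algorithm 2 in two ways:

- At rest, play $x_1$. On observing $o_1$, light the fuse with probability $\delta/(QK)$.
- While the fuse is lit, play $x'$ and give it the input $c(o)/Q$.

The expected payoff at rest is at least $QK$ times the expected number of lightings. In a lit round, the conditional expected payoff is at least that of $c$. Conditioning as in Proposition 6.4, now also on chance moves, shows that each lit phase loses at most $QK$ in expectation. So the automaton is safe.

Against $y$, a rest has mean length $O(QK)$. Since $n\epsilon\to0$, Lemma 6.3(b) gives a lit phase mean length $\Omega(QKn\rho^n)$. The shortfall is therefore $O(\rho^{-n}/n)$ from resting, plus at most $2\epsilon$ from the random rows. □

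## 8. SAFE EXPLOITATION WITHOUT AN OPPONENT MODEL

We return to strategic-form games, with $m$ rows. Let $x^*$ lie in the relative interior of $\mathrm{SAFE}(0)$. Then $G(x^*,y)>0$ for every gift $y$.

**PROPOSITION 8.1.** *For each $N\ge2$ there is one openly safe automaton with $1+mN$ states whose shortfall against every stationary $y$ with $\delta=G(x^*,y)>0$ is at most*

$$\frac{3m+1+\ln(m/\delta)}{N-1}.$$

PROOF. The initial state plays $x^*$. It moves to each state $(a,1)$ with probability $G(x^*,j)/(2m)$, and otherwise stays.

State $(a,i)$, for $1\le i\le N$, plays row $a$. It moves up with probability $(2+G(a,j))/4$, and down otherwise. Moving down from $(a,1)$ leads to the initial state, and moving up from $(a,N)$ has no effect. The function $k(a,i)=2i$ satisfies (1), so the automaton is openly safe.

Put $r_a=G(a,y)$ and $q_a=(2+r_a)/(2-r_a)$. If $\pi_0$ is the frequency of the initial state, detailed balance gives

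$$\pi(a,i)=\pi_0\,\frac{2\delta}{m(2-r_a)}\,q_a^{i-1}.$$

Let $a^*$ be a best response and $d_a=b-r_a\le2$. The derivative of $\ln((2+r)/(2-r))$ is at least $1$. So $q_{a^*}\ge e^b$ and $q_a/q_{a^*}\le e^{-d_a}$.

The weights $q_{a^*}^i$ increase with $i$, while $e^{-d_ai}$ decreases. For $d_a>0$, the total frequency of the states $(a,\cdot)$ is therefore at most

$$\frac{\sum_{i=0}^{N-1}q_a^i}{\sum_{i=0}^{N-1}q_{a^*}^i}\le\frac1N\sum_{i=0}^{N-1}e^{-d_ai}\le\frac3{Nd_a}.$$

These states contribute at most $3m/N$ to the shortfall, summed over $a$.

Finally, $\pi(a^*,N)\le1$ gives $\pi_0\le\min\{1,(m/\delta)e^{-b(N-1)}\}$. Hence the initial state contributes at most $b\pi_0\le(1+\ln(m/\delta))/(N-1)$. □

## 9. CONCLUSIONS AND FUTURE RESEARCH

Very little of the gift account needs to be remembered. In strategic-form games with a visible state, a randomly rounded account combined with loss-averse best responses is exactly optimal. When every best response sometimes loses, the gain–loss ratio sets the exponential rate of convergence. A private state leaves that exponent unchanged and divides the shortfall by a factor of order $n$.

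Several questions remain. We have determined $\hat g_n$ only up to a constant factor in the shortfall. Our automata rely on random transitions, and we do not know the best exponent for deterministic ones. It would also be useful to know how much of the advantage of secrecy survives when profit must be earned within a given number of rounds.

## REFERENCES

Antonio Bernardo and Olivier Ledoit. 2000. Gain, loss, and asset pricing. *Journal of Political Economy* 108, 144–172.

Véronique Bruyère, Emmanuel Filiot, Mickael Randour, and Jean-François Raskin. 2014. Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games. In *STACS*.

Sam Ganzfried and Tuomas Sandholm. 2015. Safe opponent exploitation. *ACM Transactions on Economics and Computation* 3, 2.

Jiaxing Guo. 2026. Safe observation capacity for opponent exploitation under showdown censoring. arXiv:2608.09954.

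Martin Hellman and Thomas Cover. 1970. Learning with finite memory. *Annals of Mathematical Statistics* 41, 765–782.

F. Thomson Leighton and Ronald Rivest. 1983. *The Markov Chain Tree Theorem*. Technical Report MIT/LCS/TM-249.

Boning Li and Longbo Huang. 2026. Agents that certify their own exploits: Confidence-scheduled restricted responses for safe opponent exploitation. arXiv:2607.28520.

Malhar Managoli and Vinod Prabhakaran. Memory constrained adversarial hypothesis testing. Preprint, cited from memory and not used in any proof.

Peter McCracken and Michael Bowling. 2004. Safe strategies for agent modelling in games. In *AAAI Fall Symposium on Artificial Multi-agent Learning*.

Adrian Müller, Jon Schneider, Stratis Skoulakis, Luca Viano, and Volkan Cevher. 2025. Best of both worlds: Regret minimization versus minimax play. In *ICML*. arXiv:2502.11673.

Richard Thaler and Eric Johnson. 1990. Gambling with the house money and trying to break even: The effects of prior outcomes on risky choice. *Management Science* 36, 643–660.
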